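\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mI}{\mathcal I}
\newcommand{\mE}{\mathcal E}
\def\hat{\widehat}
\def\tilde{\widetilde}

\begin{document}

\begin{center}
{\bf\Large A Leave-One-Out Proof of False Discovery Proportion Consistency for Factor-Adjusted Multiple Testing}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the main theorem of Lan and Du (2019), which bounds the error of the estimated false discovery proportion in their factor-adjusted multiple testing (FAT) procedure. After a rotation of the time axis, the intercepts enter only one column of the data. If that column is left out of the principal components, the adjusted intercepts are conditionally normal, and the rejections can be counted by a mean and variance calculation. Putting the column back changes few decisions. No uniform consistency of the estimated loadings or variances is needed. The proof gives a sharper rate under fewer conditions. It also covers the eigenvalue ratio estimator of the number of factors, even when that estimator is inconsistent.\\

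\noindent{\bf Key Words:} Eigenvalue Ratio; Factor Model; False Discovery Proportion; Leave-One-Out; Multiple Testing
\end{abstract}

\section{Introduction}

An investor who screens thousands of mutual funds for skill will find many that look good by chance. Barras et al.\ (2010) treated this as a multiple testing problem for the intercepts $\mu_1,\ldots,\mu_N$ of a linear pricing model, namely
\[
H_{0i}:\mu_i=0\quad\mbox{versus}\quad H_{1i}:\mu_i\ne0,\qquad i=1,\ldots,N,
\]
and estimated the false discovery rate (FDR). The theory behind that estimate (Storey et al., 2004) requires weakly dependent $p$-values, a requirement that fails when the pricing model omits a common risk factor. Lan and Du (2019) therefore removed the leading principal components before computing the $p$-values. Their main result, Theorem~1, compares the resulting FDR estimate with the false discovery proportion (FDP) of an oracle who knows the latent factors. With $T$ periods and $N_1$ nonzero intercepts, it reads
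\begin{align}
\big|\hat\FDR_\lambda(t)-\FDP^o(t)\big|
=O_p\Big(&N^{-\delta/2}+\frac{N_1}{N}+\frac{(\log N)^{1/4}}{T^{1/2}}+N^{-\nu}\notag\\
&+\frac{T\|\mu\|^2}{N}+\frac{N_1^{1/2}T\|\mu\|}{N}\Big),\label{LD}
\end{align}
where $\delta$ measures the weakness of the remaining dependence and $\nu$ is an assumed rate for sample eigenvectors.

Their route to \eqref{LD} passes through consistency of the estimated number of factors, and then through error bounds for the estimated factor effects and variances that hold for all null funds at once. The conclusion, however, concerns only the \emph{number} of small $p$-values. Our aim is to compute that number directly. Using second moments, Weyl's inequalities and Mehler's identity, we obtain
\[
\hat\FDR_\lambda(t)-\FDP^o(t)=N_1/N+O_p(N^{-\delta/2}+T^{-1/2})
\]
for the same procedure. This implies \eqref{LD}, and it needs only three of the five conditions (C1)--(C5) of Lan and Du.

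Section~2 describes the model and the procedure and discusses earlier proofs. Section~3 states the results, and Section~4 concludes. Complete proofs follow in the Supplementary Material. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_1$ for the sum of absolute entries, and $A_i$ for the $i$-th row of a matrix $A$, regarded as a column vector.

\section{Methodology}

\subsection{Notations and assumptions}

The $N\times T$ matrix of returns follows the model
\begin{equation}\label{model}
Y=\mu\one^\top+\beta X^\top+\mE,\qquad \mE=\Gamma Z^\top+\eta .
\end{equation}
Here $X\in\mathbb R^{T\times p}$ holds the observed factors, and $(\one,X)$ has full column rank. The rows of $Z\in\mathbb R^{T\times r}$ are the latent factors, drawn independently from a fixed law with mean zero and covariance $I_r$. The columns of $\eta$ are independent $\mathbb N(0,\Sigma)$ vectors, independent of $(X,Z)$, and $\sigma_i^2=\Sigma_{ii}$. The integers $p\ge0$ and $r\ge1$ are fixed, while $N\ge T\to\infty$. Lan and Du assume that the correlations $\rho_{ij}$ of $\Sigma$ satisfy
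\begin{equation}\label{weak}
\sum_{i\ne j}|\rho_{ij}|=O(N^{2-\delta})\quad\mbox{for some }\delta>0 .
\end{equation}
We express all errors through the single quantity
\[
\epsilon=T^{-1/2}+\|\Sigma\|/N .
\]
If the $\sigma_i$ are bounded, \eqref{weak} gives $\|\Sigma\|^2=O(N+N^{2-\delta})$, so that
\begin{equation}\label{eps}
\epsilon=O(N^{-\delta/2}+T^{-1/2}).
\end{equation}

Let $Q$ be the projection onto the orthogonal complement of the columns of $X$, and put
\[
m=\|Q\one\|\le T^{1/2},\qquad u=Q\one/m,\qquad \tilde Q=Q-uu^\top,\qquad z=Z^\top u .
\]
The model of Lan and Du excludes interaction between $X$ and $Z$. We use this assumption only in the form
\begin{equation}\label{design}
\|z\|=O_p(1),\qquad T^{-1}Z^\top\tilde QZ\to_p\mbox{a positive definite matrix}.
\end{equation}
If $X$ and $Z$ are independent, \eqref{design} follows from $E\|z\|^2=r$, $E\|(I-\tilde Q)Z\|^2=r(p+1)$ and the law of large numbers. It also holds if the rows of $(X,Z)$ are i.i.d.\ and centered with nonsingular covariance. In that case $T^{-1}(\one,X,Z)^\top(\one,X,Z)$ has a positive definite limit, and $X^\top\one$ and $Z^\top\one$ are $O_p(T^{1/2})$. We assume \eqref{model} and \eqref{design} throughout.

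\subsection{The factor-adjusted procedure in projection form}

Let $\hat\mE=YQ$, with squared singular values $\hat\ell_1\ge\hat\ell_2\ge\cdots$. The FAT procedure takes $\hat Z$ to be $T^{1/2}$ times the first $k$ right singular vectors of $\hat\mE$, and sets $\hat\Gamma=\hat\mE\hat Z/T$ and $\hat\eta=\hat\mE-\hat\Gamma\hat Z^\top$. The order $k$ is either $r$ or the eigenvalue ratio estimator (Wang, 2012; Ahn and Horenstein, 2013)
\[
\hat r=\mathop{\rm argmax}_{1\le e\le K}\ \hat\ell_e/\hat\ell_{e+1},
\]
where $K\ge r$ is fixed. With the least squares intercepts $\hat\mu=Yu/m$, the adjusted and oracle statistics are
\[
\hat T_i=\frac{m\hat\mu_i-u^\top\hat Z\hat\Gamma_i}{T^{-1/2}\|\hat\eta_i\|},\qquad
T_i^o=\frac{m\hat\mu_i-u^\top Z\Gamma_i}{\sigma_i},
\]
with $0/0$ read as $0$. Let $P_i=2\Phi(-|\hat T_i|)$. Write $\mI_0$ and $\mI_1$ for the null and non-null index sets, of sizes $N_0$ and $N_1$. With $R(t)=\#\{i:P_i\le t\}$ and $V(t)=\#\{i\in\mI_0:P_i\le t\}$, define
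\begin{equation}\label{FDR}
\FDP(t)=\frac{V(t)}{R(t)\vee1},\qquad
\hat\FDR_\lambda(t)=\frac{t\,\{N-R(\lambda)\}}{(1-\lambda)\{R(t)\vee1\}} .
\end{equation}
The oracle quantities $R^o$, $V^o$ and $\FDP^o$ use $T_i^o$ in place of $\hat T_i$.

We now separate the direction that carries the intercepts. Put $\xi=\eta u$ and
\[
w=Yu=m\mu+\Gamma z+\xi,\qquad B=Y\tilde Q=\Gamma Z^\top\tilde Q+\eta\tilde Q .
\]
Then $\hat\mE=B+wu^\top$ and $\hat\mE\hat\mE^\top=BB^\top+ww^\top$. Since $\eta$ is Gaussian and $\tilde Qu=0$,
\begin{equation}\label{indep}
\xi\sim\mathbb N(0,\Sigma)\quad\mbox{conditionally on }(X,Z,B).
\end{equation}
Let $\ell_1\ge\ell_2\ge\cdots$ and $v_1,v_2,\ldots$ be the eigenvalues and orthonormal eigenvectors of $BB^\top$, chosen as functions of $B$. Set $H_e=I-\sum_{j\le e}v_jv_j^\top$ and $H=H_k$. Let $\hat H$ be the projection formed in the same way from the first $k$ left singular vectors of $\hat\mE$. Thus $H$ is the version of $\hat H$ that leaves out $w$.

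For a projection $G$, write $s_i(G)=T^{-1/2}\|(GB)_i\|$. The singular value decomposition gives $\hat\eta=\hat H\hat\mE=\hat HB+\hat Hwu^\top$, and the numerator of $\hat T_i$ is $(\hat\eta u)_i$. Hence
\begin{equation}\label{stat}
\hat T_i=\frac{(\hat Hw)_i}{\{s_i^2(\hat H)+(\hat Hw)_i^2/T\}^{1/2}},\qquad
T_i^o=\frac{m\mu_i+\xi_i}{\sigma_i}.
\end{equation}

\subsection{Connections with and differences from existing proofs}

\begin{center}{\it (1.) Relation to Lan and Du (2019), Fan et al.\ (2019) and Du and Wu (2020)}\end{center}

These papers control the largest estimation error over the units and then compare the adjusted statistics with oracle ones. Lan and Du do so in their Proposition~2. It involves three sets of principal components, an assumed eigenvector rate, gaps between the leading eigenvalues, and consistency of $\hat r$. (We describe the argument as their article presents it, and have not consulted its supplementary file.) Fan et al.\ (2019) and Du and Wu (2020) analyze other procedures, designed for heavy tails and for dense alternatives respectively, with $\|\Sigma\|_\op$ bounded.

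Our proof of Theorem~1 bounds sums over the units and never their maximum. It therefore needs no exponential inequality, no expansion of $\hat Z$ or $\hat\Gamma$, and no gaps among the first $r$ eigenvalues. It does not need $\hat r=r$ either. Inference with too many factors has been studied by Fan and Liao (2022), using external weights, and by Liao et al.\ (2026), using local laws for random matrices. Our case is easier, because the ratio criterion always stops at a large spectral gap.

\begin{center}{\it (2.) Relation to Sun et al.\ (2012) and Schwartzman and Lin (2011)}\end{center}

The devices we combine are known. The split into $w$ and $B$ is the rotation of Sun et al.\ (2012). Wang et al.\ (2017) and Du and Wu (2020) also use it to define their estimators, whereas here it serves to analyze an estimator that does not split the data. Leave-one-out comparison of eigenvectors is a standard method (see, e.g., Abbe et al., 2020), and our perturbation step is a rank-one case of the argument of Davis and Kahan (1970). Hermite expansions for counts of correlated normal variables appear in Schwartzman and Lin (2011), Azriel and Schwartzman (2015), and Delattre and Roquain (2016). From this literature we also take the observation that the linear term vanishes for centered two-sided tests.

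\section{Theoretical Framework}

We first count the rejections made by a normal vector, and then show that the FAT statistics are close enough to such a vector. The FDP property follows from these two stages. We keep the labels of Lan and Du for their conditions.
\begin{itemize}
\item[(C1)] $\log N=O(T^\hbar)$ for some $0<\hbar<1/2$.
\item[(C2)] $\|\mu\|\le C_\mu\min\{(N/T)^{1/2},\,N/(TN_1^{1/2})\}$ for a constant $C_\mu$.
\item[(C3)] $\sigma_-\le\sigma_i\le\sigma_+$ for all $i$, with constants $\sigma_\pm\in(0,\infty)$.
\item[(C4)] $N^{-1}\Gamma^\top\Gamma$ has a positive definite limit, and $\max_i\|\Gamma_i\|=O(1)$.
\item[(C5)] The first $r$ eigenvectors of $\mE\mE^\top/T$ are within $O_p(N^{-\nu})$ of those of $\Gamma\Gamma^\top+\Sigma$, for some $\nu>0$.
\end{itemize}
We use (C1) only in Theorem~2, and we never use (C5).

\subsection{Counting the small factor-adjusted $p$-values}

\begin{center}{\it Stage I: Rejections made by a normal vector}\end{center}

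\begin{proposition}\label{P1}
Assume {\rm(C3)}. Let $c>0$, $t=2\Phi(-c)$, $a\sim\mathbb N(b,\Omega)$ in $\mathbb R^N$, and $\tau\in\mathbb R^N$. Put
\[
\Delta=\|\Omega\|+\sum_{i=1}^N\big\{(b_i^2\wedge1)+|\Omega_{ii}-\sigma_i^2|+|\tau_i-c\sigma_i|\big\}.
\]
There is a constant $C$, depending only on $c$ and $\sigma_\pm$, such that for every index set $\mI$,
\[
E\,\big|\#\{i\in\mI:|a_i|\ge\tau_i\}-t|\mI|\big|\le C\Delta .
\]
\end{proposition}

\noindent The bias enters through its square because the tests are two-sided. For this reason crude mean square bounds will suffice in the second stage.

\begin{center}{\it Stage II: Principal components with one column left out}\end{center}

\begin{proposition}\label{P2}
Assume {\rm(C2)--(C4)} and $\epsilon\to0$, and let $k=r$ or $k=\hat r$. Then $P(k\ge r)\to1$, and
\begin{enumerate}
\item[(i)] $\sum_i|s_i^2(H)-\sigma_i^2|=O_p(N\epsilon)$;
\item[(ii)] $\|H(m\mu+\Gamma z)-m\mu\|^2=O_p(N\epsilon)$;
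\item[(iii)] $\|\hat H-H\|^2=O_p(\epsilon^3)$.
\end{enumerate}
\end{proposition}

\noindent Parts (i) and (ii) will give $\Delta=O_p(N\epsilon)$ for the leave-one-out vector $Hw$. Part (iii) will show that restoring $w$ moves only $O_p(N\epsilon)$ of the tests by as much as $\epsilon$.

\medskip
\noindent{\bf Remark 1:} Proposition~2(i) of Lan and Du asserts that $P(\hat r=r)\to1$, after which they treat $r$ as known. That assertion needs more than \eqref{weak} and (C1)--(C5). Take $p=0$, $r=1$, $K\ge2$, $\mu=0$ and $N=T^2$. Let $d$ be the indicator vector of the first $\lfloor T^{7/4}\rfloor$ units, let $\Gamma$ be the indicator vector of the others, and set $\Sigma=I+dd^\top$. Then (C1)--(C4) hold, and so does \eqref{weak} with $\delta=1/4$. We can write $\hat\mE=\mE=\Gamma Z^\top+dg^\top+W$, where $g$ and $W$ have independent standard normal entries. Since $E\|W^\top W-NI\|^2=T(T+1)N$, we have $\|W\|_\op^2=O_p(T^2)$. By Weyl's inequality, $\hat\ell_1$ and $\hat\ell_2$ have exact orders $T^3$ and $T^{11/4}$, while $\hat\ell_3=O_p(T^2)$. Hence $P(\hat r>r)\to1$. Condition (C5) holds as well, since the component of the first sample eigenvector orthogonal to $\Gamma$ has norm at most $\|dg^\top+W\|_\op/\hat\ell_1^{1/2}=O_p(N^{-1/16})$. The next theorem shows that \eqref{LD} remains true in such cases.

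\subsection{FDP property and model selection consistency}

\begin{theorem}\label{T1}
Assume {\rm(C2)--(C4)} and $\epsilon\to0$, and let $k=r$ or $k=\hat r$. For every fixed $\lambda\in[0,1)$ and $t\in(0,1]$,
\[
\hat\FDR_\lambda(t)-\FDP^o(t)=N_1/N+O_p(\epsilon),
\]
and the same holds with $\FDP(t)$ in place of $\FDP^o(t)$. In particular, under \eqref{weak} and {\rm(C2)--(C4)},
\[
\big|\hat\FDR_\lambda(t)-\FDP^o(t)\big|=O_p\big(N^{-\delta/2}+N_1/N+T^{-1/2}\big),
\]
which implies \eqref{LD}.
\end{theorem}

\noindent Thus the logarithm and the last three terms of \eqref{LD} can be deleted, while the term $N_1/N$ cannot.

For completeness we also recover the second theorem of Lan and Du, under their convention that $r$ is known. It plays no part in the proof of Theorem~\ref{T1}. Its hypothesis on $m$ expresses their centering of $X$, which gives $m^2/T\to_p1$ under the law of large numbers.

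\begin{theorem}\label{T2}
Assume {\rm(C1)--(C4)}, $\epsilon\to0$, $T/m^2=O_p(1)$ and $k=r$. Suppose that $\min_{i\in\mI_1}|\mu_i|\ge C_1T^{-\kappa}$, where $C_1>0$ and $\kappa+\hbar/2<1/2$. If $t_T=2\Phi(-T^\alpha)$ with $\hbar/2<\alpha<1/2-(\kappa\vee0)$, then $P(\{i:P_i\le t_T\}=\mI_1)\to1$.
\end{theorem}

\section{Concluding Remark}

The FDP property of the FAT procedure rests on two facts: the adjusted intercepts are conditionally normal once one column is left out, and that column barely moves the principal components. Two extensions would need further ideas. Like \eqref{LD}, our bound concerns a fixed threshold, whereas under sparsity the threshold that controls the FDR tends to zero. In addition, both \eqref{indep} and Proposition~\ref{P1} rely on the normality of $\eta$ assumed in the model.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

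We use two classical results. By \emph{Weyl's inequalities}, adding a matrix $A$ moves each ordered singular value by at most $\|A\|_\op$, and adding $ww^\top$ to a symmetric matrix raises each ordered eigenvalue by an amount in $[0,\|w\|^2]$. By \emph{Mehler's identity}, if $(g,g')$ is standard bivariate normal with correlation $\rho\in[-1,1]$, the orthonormal Hermite polynomials satisfy $E\{h_n(g)h_{n'}(g')\}=\rho^n\,\mathrm I(n=n')$.

\subsection*{Appendix A. Proof of Proposition \ref{P1}}

At most $2\Delta/\sigma_-^2$ indices have $\Omega_{ii}<\sigma_-^2/2$, so we may remove them from $\mI$. We may also replace $\tau_i$ by $\tau_i\vee0$, which leaves the count unchanged and does not increase $\Delta$. For $i\in\mI$, divide $a_i-b_i$, $b_i$ and $\tau_i$ by $\Omega_{ii}^{1/2}$, and call the results $g_i$, $y_i$ and $x_i$. The indicator $J_i=\mathrm I(|g_i+y_i|\ge x_i)$ satisfies
\[
EJ_i=\Phi(-x_i+y_i)+\Phi(-x_i-y_i),\qquad
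\zeta_i:=E(J_ig_i)=\phi(x_i-y_i)-\phi(x_i+y_i),
\]
where $\phi=\Phi'$. The first expression is bounded and even in $y_i$, with bounded second derivative. The second is bounded and Lipschitz, and vanishes at $y_i=0$. Therefore
\[
|EJ_i-t|+\zeta_i^2\le C\{(y_i^2\wedge1)+|x_i-c|\}.
\]
Since $|x_i-c|\le C(|\tau_i-c\sigma_i|+|\Omega_{ii}-\sigma_i^2|)$, the right sides sum to $O(\Delta)$.

Let $\varrho$ be the correlation matrix of $(g_i)_{i\in\mI}$, so that $\|\varrho\|\le2\Delta/\sigma_-^2$. Expand $J_i$ in Hermite polynomials of $g_i$. The linear coefficient is $\zeta_i$, and the squared coefficients sum to at most one. Mehler's identity and the Cauchy--Schwarz inequality give $\mathrm{cov}(J_i,J_j)\le\zeta_i\zeta_j\varrho_{ij}+\varrho_{ij}^2$. Hence
\[
\mathrm{var}\Big(\sum_{i\in\mI}J_i\Big)\le\|\varrho\|\sum_{i\in\mI}\zeta_i^2+\|\varrho\|^2=O(\Delta^2).
\]
Both the bias and the standard deviation of the count are thus $O(\Delta)$. \hfill$\square$

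\subsection*{Appendix B. Proof of Proposition \ref{P2}}

We begin with an elementary inequality. If $\mathrm{rank}(A-M)\le q$ and $\|A\|_\op\le\|M\|_\op$, then
\begin{equation}\label{rank}
\sum_i\big|\,\|A_i\|^2-\|M_i\|^2\big|\le2q\|M\|_\op^2 .
\end{equation}
Indeed, $AA^\top-MM^\top=(A-M)A^\top+M(A-M)^\top$ has rank at most $2q$. As a difference of positive semidefinite matrices, it has operator norm at most $\|M\|_\op^2$. The sum of its absolute diagonal entries is at most the sum of its absolute eigenvalues, which proves \eqref{rank}.

\medskip\noindent{\it Step 1: Moments.}
By (C2) and the Cauchy--Schwarz inequality, $T\|\mu\|^2$ and $T\|\mu\|_1$ are $O(N)$. Moreover, $E\|\xi\|^2=\tr\,\Sigma$, $E\|B_i\|^2\le T(\|\Gamma_i\|^2+\sigma_i^2)$, and
\[
E\|\eta\|_\op^4\le E\|\eta^\top\eta\|^2=T(\tr\,\Sigma)^2+T(T+1)\|\Sigma\|^2 .
\]
Markov's inequality, together with $\|B^\top\mu\|\le\sum_i|\mu_i|\,\|B_i\|$, now gives
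\begin{equation}\label{mom}
\begin{aligned}
\|w\|^2&=O_p(N),&\qquad \|B\|^2&=O_p(NT),\\
m\|B^\top\mu\|&=O_p(N),& \|\eta\|_\op^2&=O_p(NT\epsilon).
\end{aligned}
\end{equation}

\medskip\noindent{\it Step 2: Residuals.}
Let $r\le e\le K$. The matrix $L=\Gamma Z^\top\tilde Q$ has rank at most $r$, and $\|B-L\|_\op\le\|\eta\|_\op$. By Weyl's inequality,
\[
\|H_eB\|_\op=\ell_{e+1}^{1/2}\le\|\eta\|_\op,\qquad\mbox{and so}\qquad\|H_eL\|_\op\le2\|\eta\|_\op .
\]
The difference $H_eB-\eta=H_eL-(I-H_e)\eta\tilde Q-\eta(I-\tilde Q)$ has rank at most $r+K+p+1$. Apply \eqref{rank} with $A=H_eB$ and $M=\eta$, and note that $\|\eta_i\|^2/T$ has mean $\sigma_i^2$ and variance $2\sigma_i^4/T$. This gives the first of the bounds
\begin{equation}\label{res}
\sum_i|s_i^2(H_e)-\sigma_i^2|=O_p(N\epsilon),\qquad \|H_e\Gamma z\|^2=O_p(N\epsilon).
\end{equation}
The second follows from \eqref{design}, which yields $\|H_e\Gamma\|_\op^2\le O_p(T^{-1})\|H_eL\|_\op^2$ and $\|z\|=O_p(1)$.

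\medskip\noindent{\it Step 3: The gap at $k$.}
By (C4), \eqref{design} and Weyl's inequalities, $\ell_e$ and $\hat\ell_e$ have exact order $NT$ in probability for $e\le r$, whereas $\hat\ell_{r+1}\le\|\eta\|_\op^2+\|w\|^2=O_p(NT\epsilon)$. Since $B$ has $T$ columns, \eqref{res} also shows that, with probability tending to one,
\[
\hat\ell_{K+1}\ge\ell_{K+1}\ge\|H_KB\|^2/T=\sum_is_i^2(H_K)\ge N\sigma_-^2/2 .
\]
The ratios $\hat\ell_e/\hat\ell_{e+1}$ with $e<r$ are $O_p(1)$, while $\hat\ell_{r+1}/\hat\ell_r=O_p(\epsilon)$. For either choice of $k$, it follows that $P(k\ge r)\to1$ and $\hat\ell_{k+1}/\hat\ell_k=O_p(\epsilon)$. The last display then gives $N/\hat\ell_k=O_p(\epsilon)$. As $\ell_k\ge\hat\ell_k-\|w\|^2=\hat\ell_k\{1-o_p(1)\}$, we conclude that
\begin{equation}\label{gap}
(N+\hat\ell_{k+1})/\ell_k=O_p(\epsilon).
\end{equation}
In particular,
\begin{equation}\label{mu}
m^2\|(I-H)\mu\|^2\le m^2\|B^\top\mu\|^2/\ell_k=O_p(N\epsilon).
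\end{equation}
Because $k$ takes at most $K$ values, \eqref{res} and \eqref{mu} prove (i) and (ii).

\medskip\noindent{\it Step 4: Restoring $w$.}
For $e\le k$, we have $(\hat\mE\hat\mE^\top-\ell_eI)v_e=(w^\top v_e)w$. Multiply by $\hat H$. This projection commutes with $\hat\mE\hat\mE^\top$, whose eigenvalues on the range of $\hat H$ are at most $\hat\ell_{k+1}$. By \eqref{gap}, with probability tending to one,
\[
\|\hat Hv_e\|\le2\|w\|\,|w^\top v_e|/\ell_e .
\]
For $e\le r$, the right side is $O_p(T^{-1})=O_p(\epsilon^2)$. For $r<e\le k$, the vector $v_e$ lies in the ranges of both $I-H$ and $H_r$, so
\[
|w^\top v_e|\le m\|(I-H)\mu\|+\|H_r\Gamma z\|+\max_{j\le K}|\xi^\top v_j|=O_p\{(N\epsilon)^{1/2}\}.
\]
Here we used \eqref{mu}, \eqref{res}, and the bound $E(\xi^\top v_j)^2\le\|\Sigma\|\le N\epsilon$ from \eqref{indep}. Then \eqref{gap} gives $\|\hat Hv_e\|=O_p(\epsilon^{3/2})$. Finally, $\hat H$ and $H$ are projections of equal rank, so $\|\hat H-H\|^2=2\sum_{e\le k}\|\hat Hv_e\|^2$. This proves (iii). \hfill$\square$

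\subsection*{Appendix C. Proof of Theorem \ref{T1}}

Fix $t\in(0,1)$, and let $\mI$ be $\mI_0$ or $\{1,\ldots,N\}$. Put $c=-\Phi^{-1}(t/2)$ and, for $T>c^2$, put $c_T=c(1-c^2/T)^{-1/2}$. Define
\[
D_i(G)=|(Gw)_i|-c_Ts_i(G).
\]
By \eqref{stat}, $D_i(\hat H)>0$ implies $P_i\le t$, which in turn implies $D_i(\hat H)\ge0$.

\medskip\noindent{\it Step 1: The leave-one-out count.}
We claim that, for either sign,
\begin{equation}\label{count}
\#\{i\in\mI:D_i(H)\ge\pm\epsilon\}=t|\mI|+O_p(N\epsilon).
\end{equation}
For each fixed $e\le K$, use \eqref{indep} to apply Proposition~\ref{P1} conditionally on $(X,Z,B)$, with
\[
a=H_ew,\quad b=H_e(m\mu+\Gamma z),\quad\Omega=H_e\Sigma H_e,\quad\tau_i=c_Ts_i(H_e)\pm\epsilon .
\]
Call the resulting quantity $\Delta_e$. By Markov's inequality, outside an event of probability $CK/x$, the count for $H_e$ is within $x\Delta_e$ of $t|\mI|$ for all $e\le K$ at once. We may therefore take $e=k$, even though $\hat r$ depends on $w$.

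It remains to check that the four parts of $\Delta_k$ are $O_p(N\epsilon)$. We have $\|\Omega\|\le\|\Sigma\|\le N\epsilon$, and
\begin{align*}
\sum_i(b_i^2\wedge1)&\le2m\|\mu\|_1+2\|b-m\mu\|^2,\\
\sum_i|\Omega_{ii}-\sigma_i^2|&\le2K\|\Sigma\|_\op\le 2KN\epsilon,\\
\sum_i|\tau_i-c\sigma_i|&\le\frac{c_T}{\sigma_-}\sum_i|s_i^2(H)-\sigma_i^2|+N\sigma_+(c_T-c)+N\epsilon .
\end{align*}
The first line is $O_p(N\epsilon)$ by Proposition~\ref{P2}(ii) and $m\|\mu\|_1=O(NT^{-1/2})$. The second is \eqref{rank} with $A=H\Sigma^{1/2}$ and $M=\Sigma^{1/2}$. The third is $O_p(N\epsilon)$ by Proposition~\ref{P2}(i) and $c_T-c=O(T^{-1})$. This proves \eqref{count}.

\medskip\noindent{\it Step 2: The actual count.}
By the triangle inequality, \eqref{mom} and Proposition~\ref{P2}(iii),
\[
\sum_i\{D_i(\hat H)-D_i(H)\}^2\le2\|\hat H-H\|^2\big(\|w\|^2+c_T^2\|B\|^2/T\big)=O_p(N\epsilon^3).
\]
So only $O_p(N\epsilon)$ indices have $|D_i(\hat H)-D_i(H)|\ge\epsilon$. For every other index,
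\[
\mathrm I\{D_i(H)\ge\epsilon\}\le\mathrm I(P_i\le t)\le\mathrm I\{D_i(H)\ge-\epsilon\}.
\]
Summing over $\mI$ and using \eqref{count}, we obtain
\begin{equation}\label{RV}
R(t)=Nt+O_p(N\epsilon),\qquad V(t)=N_0t+O_p(N\epsilon).
\end{equation}
The same estimates hold for $R^o$ and $V^o$, by Proposition~\ref{P1} given $X$, with $b=m\mu$, $\Omega=\Sigma$ and $\tau_i=c\sigma_i$. All four estimates are trivial at $t=0$ and $t=1$.

Substituting them in \eqref{FDR}, with $t>0$, $\lambda<1$ and $\epsilon\to0$, gives $\hat\FDR_\lambda(t)=1+O_p(\epsilon)$, while $\FDP^o(t)$ and $\FDP(t)$ are both $N_0/N+O_p(\epsilon)$. Subtraction proves the first assertion, and \eqref{eps} gives the second. \hfill$\square$

\subsection*{Appendix D. Proof of Theorem \ref{T2}}

Let $\Pi$ and $\hat\Pi$ project $\mathbb R^T$ onto the columns of $QZ$ and $\hat Z$, so that
\[
\hat T_i=\frac{w_i-u^\top\hat\Pi\hat\mE_i}{T^{-1/2}\|(I-\hat\Pi)\hat\mE_i\|}.
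\]
For every vector $x$ we have $\hat\ell_r\|\hat\Pi x\|^2\le\|\hat\mE x\|^2$, and $\hat\ell_r$ has exact order $NT$. Hence \eqref{mom} gives $\|\hat\Pi u\|=O_p(T^{-1/2})$ and
\[
\|\hat\Pi(I-\Pi)\|_\op\le(m\|\mu\|+\|\eta\|_\op)/\hat\ell_r^{1/2}=o_p(1).
\]
Both projections have rank $r$ with probability tending to one, so $\|\hat\Pi-\Pi\|=o_p(1)$.

Given $(X,Z)$ with $\Pi$ of rank $r$, each $\|\eta_i\|^2/\sigma_i^2$ is $\chi^2_T$, and each $\|(I-\Pi)\hat\mE_i\|^2/\sigma_i^2$ with $i\in\mI_0$ is $\chi^2_{T-p-r}$. Such a variable falls outside $[T/2,2T]$ with probability exponentially small in $T$. By (C1), with probability tending to one, none of them does. The normal tail bound likewise gives $\max_i|\xi_i|=O_p(T^{\hbar/2})$. Consequently, there is $M=O_p(1)$ such that, uniformly in $i$,
\[
\|\hat\mE_i\|\le MT^{1/2}(1+|\mu_i|),\qquad
w_i-u^\top\hat\Pi\hat\mE_i=m\mu_i+(1+|\mu_i|)\,O_p(T^{\hbar/2}).
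\]
For $i\in\mI_0$, the denominator of $\hat T_i$ is at least $\sigma_-/\sqrt2-M\|\hat\Pi-\Pi\|$, so $\max_{i\in\mI_0}|\hat T_i|=O_p(T^{\hbar/2})$. For $i\in\mI_1$, the denominator is at most $M(1+|\mu_i|)$, so
\[
M|\hat T_i|\ge\frac{m|\mu_i|}{1+|\mu_i|}-O_p(T^{\hbar/2})\ge\frac m2\,(C_1T^{-\kappa}\wedge1)-O_p(T^{\hbar/2}).
\]
The level $T^\alpha$ therefore separates the two groups with probability tending to one. \hfill$\square$

\section*{References}
\begin{description}
\item Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). ``Entrywise eigenvector analysis of random matrices with low expected rank,'' \textit{Annals of Statistics}, 48, 1452--1474.

\item Ahn, S.~C. and Horenstein, A.~R. (2013). ``Eigenvalue ratio test for the number of factors,'' \textit{Econometrica}, 81, 1203--1227.

\item Azriel, D. and Schwartzman, A. (2015). ``The empirical distribution of a large number of correlated normal variables,'' \textit{Journal of the American Statistical Association}, 110, 1217--1228.

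\item Barras, L., Scaillet, O. and Wermers, R. (2010). ``False discoveries in mutual fund performance: measuring luck in estimated alphas,'' \textit{Journal of Finance}, 65, 179--216.

\item Davis, C. and Kahan, W.~M. (1970). ``The rotation of eigenvectors by a perturbation. III,'' \textit{SIAM Journal on Numerical Analysis}, 7, 1--46.

\item Delattre, S. and Roquain, E. (2016). ``On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing,'' \textit{Bernoulli}, 22, 302--324.

\item Du, M. and Wu, L. (2020). ``A factor-adjusted multiple testing of general alternatives,'' arXiv:2010.09589.

\item Fan, J., Ke, Y., Sun, Q. and Zhou, W.-X. (2019). ``FarmTest: factor-adjusted robust multiple testing with approximate false discovery control,'' \textit{Journal of the American Statistical Association}, 114, 1880--1893.

\item Fan, J. and Liao, Y. (2022). ``Learning latent factors from diversified projections and its applications to over-estimated and weak factors,'' \textit{Journal of the American Statistical Association}, 117, 909--924.

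\item Lan, W. and Du, L. (2019). ``A factor-adjusted multiple testing procedure with application to mutual fund selection,'' \textit{Journal of Business \& Economic Statistics}, 37, 147--157; arXiv:1407.5515.

\item Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). ``Fixed-order PCA: theory for overestimated factor models,'' arXiv:2605.18448.

\item Schwartzman, A. and Lin, X. (2011). ``The effect of correlation in false discovery rate estimation,'' \textit{Biometrika}, 98, 199--214.

\item Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach,'' \textit{Journal of the Royal Statistical Society, Series B}, 66, 187--205.

\item Sun, Y., Zhang, N.~R. and Owen, A.~B. (2012). ``Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data,'' \textit{Annals of Applied Statistics}, 6, 1664--1688.

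\item Wang, H. (2012). ``Factor profiled sure independence screening,'' \textit{Biometrika}, 99, 15--28.

\item Wang, J., Zhao, Q., Hastie, T. and Owen, A.~B. (2017). ``Confounder adjustment in multiple hypothesis testing,'' \textit{Annals of Statistics}, 45, 1863--1894.
\end{description}

\end{document}
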